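# Vardi's relaxation when the constraint Jacobian loses rank: convergence properties and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vardi's trust region step for equality constrained minimization asks the linearized constraints to remove only a fraction of the residual. Its convergence theory assumes that the constraint gradients remain independent. We determine what happens when they do not. For proper real analytic constraints of generically full rank, and almost every starting point, the path followed by short steps either approaches feasibility and stationarity or ends at a *barrier*, a singular point satisfying an explicit second order condition. Every strict barrier traps an open set of starting points. A trust region algorithm with restarts inherits these properties if the constraint gradients are independent on the feasible set.

We then locate the transition to global convergence when the constraints are the unit sphere in $\mathbb R^n$ and random Gaussian forms of one fixed degree $d\ge2$. With probability tending to one, the algorithm converges from almost every point of the unit ball if there are at least $(1+\varepsilon)\sqrt{n\log_3 n}$ degrees of freedom, and it fails on an open set if there are at most $(1-\varepsilon)\sqrt{n\log_3 n}$. For the same forms, $O(\sqrt n)$ degrees of freedom already remove all infeasible local minimizers of the Euclidean residual on the sphere.

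## 1. Introduction

We consider the problem

$$\min f(x)\quad\text{subject to}\quad h(x)=0,\qquad h:\mathbb R^n\to\mathbb R^m,\quad m<n .$$

A trust region may contain no solution of the linearized constraints. Vardi [22] removed this difficulty by imposing $\alpha h(x)+\nabla h(x)^T\Delta x=0$ with a small $\alpha>0$. He proved global convergence, for an exact search, assuming that $\nabla h$ has full rank everywhere. Later analyses of this relaxation, from Byrd, Schnabel and Shultz [5] to Fang et al. [9], also assume full rank on the region visited by the iterates.

No proper map $h$ has full rank everywhere, since by Ehresmann's theorem $\mathbb R^n$ would then be the product of $\mathbb R^m$ and a compact manifold of positive dimension. This excludes every problem with a sphere constraint, among them several on which Vardi's program converged from remote starting points. Nor can the assumption simply be deleted. Powell [17] showed that damped Newton steps can stall at a singular point that is not stationary for $\|h\|$, and Byrd, Marazzi and Nocedal [4] analyzed such failures. Thus two questions arise. Which singular points stop the method, and when is a problem free of them?

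In §2 we define barriers and show that strict barriers stop the method. In §3 we prove that, for analytic constraints and almost every starting point, only barriers can stop its limiting path. We also give an algorithm that follows this path.

The main contribution is Theorem 4.1, proved in §§4 and 5. It states that for random forms of a common fixed degree on the sphere, barriers disappear at

$$n-m=(1+o(1))\sqrt{n\log_3 n},$$

whatever the degree. In §6 we compare this with the least squares measure of infeasibility used in the Byrd–Omojokun method [16].

The limiting path is the flow studied by Tanabe [21], and rescaling Newton's flow at singular points goes back to Branin [3]. Our use of Sard's theorem follows Smale [19] and Chow, Mallet-Paret and Yorke [6]. The saddle avoidance argument is that of Lee et al. [14]. Hinder and Ye [10] relate uniform reduction of residuals to first order infeasibility certificates in an interior point method.

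The closest work on random constraints is by Montanari and Subag [15]. They find zeros by a second derivative method when $n-m$ is a sufficiently large multiple of $\sqrt{n\log n}$, using negative curvature of the squared residual. The present paper concerns first derivative steps, identifies the exact constant for them, and proves failure below it.

*Notation.* Norms are Euclidean or induced, and $\|\cdot\|_F$ is the Frobenius norm. We write $A=\nabla h^T$ and $p=n-m$. The orthogonal projector onto a subspace $V$ is $P_V$, and $P=P_{\ker A}$. The $i$th *smallest* singular value is $\sigma_i$. The positive constants $c,C$ may change from line to line.

## 2. The relaxed step

We assume throughout that $f$ is twice continuously differentiable and bounded below, and that $h$ is real analytic and proper. A point is *regular* if $A$ has rank $m$ there. We assume that one point is regular, so that almost all are.

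At a regular point, Vardi's step for a positive semidefinite matrix $B$ solves

$$(B+\lambda I)\Delta x+A^Tv=-\nabla f,\qquad A\Delta x=-\alpha h. \tag{2.1}$$

We take $\alpha=1/\lambda$, the value that [22] uses at an infeasible point when $\lambda$ is large. With $A^+=A^T(AA^T)^{-1}$, equation (2.1) gives

$$\Delta x=\alpha F(x)-\alpha PB\Delta x,\qquad F=-P\nabla f-A^+h. \tag{2.2}$$

Here $-F$ is the gradient of the Lagrangian at the multiplier $(AA^T)^{-1}(h-A\nabla f)$; compare [22, Thm. 3.2]. Short steps therefore follow the *path* $\dot x=F(x)$, $x(0)=x^0$, which is defined as long as it remains among the regular points. Since $AF=-h$,

$$h(x(t))=e^{-t}h(x^0). \tag{2.3}$$

**Definition 2.1.** A point $x$ is a *barrier* if $A(x)$ has rank $m-1$ and there is a vector $w$ such that

$$A(x)^Tw=0,\qquad w^Th(x)>0,\qquad \nabla^2(w^Th)(x)\succeq0\ \text{ on }\ker A(x).$$

The barrier is *strict* if the last form is positive definite.

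By (2.3) the path reduces every norm of $h$ simultaneously. A local minimizer of any one norm is therefore an obstacle.

**Theorem 2.2.** *A strict barrier $x^*$ is a strict local minimizer of $N=(h^TWh)^{1/2}$ for some positive definite $W$. It has arbitrarily small open neighborhoods $\mathcal U$ with the following properties, for every $f$.*

(a) *A path starting in $\mathcal U$ stays in $\mathcal U$ and ends in finite time.*

(b) *There is $c>0$ such that $x+\Delta x\in \mathcal U$ whenever $x\in \mathcal U$, $0\le\alpha\le1$, $A\Delta x=-\alpha h$ and $\|\Delta x\|^2\le c\alpha$.*

*Proof.* With all quantities evaluated at $x^*$, put $W=ww^T/(w^Th)+KP_{h^\perp}$, where $K>0$. Then $W\succ0$ and $Wh=w$. Hence $N^2/2$ has gradient zero and Hessian

$$K A^TP_{h^\perp}A+\nabla^2(w^Th).$$

Since $h$ is not in the range of $A$, the first term has kernel $\ker A$. The Hessian is thus positive definite for large $K$.

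Choose a closed ball about $x^*$ in which $x^*$ is the only minimizer of $N$. Let $\mathcal U$ be a strict sublevel set of $N$ in this ball, small enough to lie in the concentric ball of half the radius. Part (a) follows from (2.3) and $N(x^*)>0$. For small $c$, a step as in (b) stays in the larger ball, and

$$N(x+\Delta x)\le(1-\alpha)N(x)+C\|\Delta x\|^2\le N(x).\qquad\square$$

## 3. The algorithm and its convergence properties

The next theorem puts no restriction on the singularities of $h$, even at feasible points.

**Theorem 3.1.** *For almost every $x^0$ one of the following holds.*

(a) *The path ends in finite time and converges to a barrier.*

(b) *The path exists for all $t\ge0$, $h(x(t))\to0$, and $\liminf_{t\to\infty}\|F(x(t))\|=0$.*

*Proof.* By Sard's theorem, almost every $b\in\mathbb R^m$ is a regular value of $(x,\tau)\mapsto h(x)/\tau$, $\tau>0$. For such $b$ the matrix $[A,-b]$ has full rank on

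$$M_b=\{(x,\tau):\ \tau>0,\ h(x)=\tau b\},$$

so $M_b$ is an analytic manifold.

The critical points of $\tau$ on $M_b$ are exactly the points where $A$ is singular. At such a point $A$ has rank $m-1$, its left null vector can be scaled so that $w^Tb=1$, and the tangent space is $\ker A\times\{0\}$. On $M_b$ we have $\tau=w^Th(x)$, and the ambient gradient of $w^Th$ vanishes at the point. The Hessian of $\tau$ is therefore $\nabla^2(w^Th)$ restricted to $\ker A$. Thus the barriers on $M_b$ are the critical points of $\tau$ with positive semidefinite Hessian.

Let $\gamma$ and $\phi$ be the gradients of $\tau$ and $f$ on $M_b$. At a regular point the tangent space is the orthogonal sum of $\ker A\times\{0\}$ and the line through $(A^+b,1)$. Hence $\gamma=(A^+b,1)/(1+\|A^+b\|^2)$.

If $h(x^0)=b$, the curve $(x(t),e^{-t})$ lies in $M_b$. Its velocity multiplied by $\|\gamma\|^2$ is

$$Y=-\tau\gamma-\|\gamma\|^2\phi+\langle\phi,\gamma\rangle\gamma . \tag{3.1}$$

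This field is continuously differentiable on all of $M_b$. Along its orbits $\tau'=-\tau\|\gamma\|^2$. At a critical point its linearization is $-\tau\operatorname{Hess}\tau$, because the last two terms of (3.1) are quadratic in $\gamma$.

Suppose that the path ends in finite time. Then $\tau$ decreases to a positive limit, and by properness the orbit of $Y$ stays in a compact subset of $M_b$. There $\|Y\|\le C\|\gamma\|$ and $\tau'\le-c\|\gamma\|^2$. The Łojasiewicz gradient inequality for $\tau$ shows that the orbit has finite length and converges to a critical point.

At a critical point that is not a barrier, the linearization of $Y$ has a positive eigenvalue. By the center-stable manifold theorem, orbits that remain in a small neighborhood of that point lie in a submanifold of positive codimension. Countably many such neighborhoods cover these critical points. The orbits converging to them therefore form a null set in $M_b$.

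This set is invariant, and $Y$ is transverse to $\{\tau=1\}$ at regular points. So it meets the regular part of the fiber $h^{-1}(b)$ in a null set of that fiber. Fubini's theorem, in charts where $h$ is a coordinate projection, now gives (a) for almost every $x^0$ whose path ends in finite time.

Suppose next that the path exists for all $t$, and let $b=h(x^0)$ be a regular value as above. We use an argument of Kurdyka [12] and standard properties of globally subanalytic sets [8]. The critical values of $\tau$ in $(0,1]$ form a globally subanalytic null set, so there are finitely many. For small $\tau$, the function

$$\psi(\tau)=\max\{\|A(x)^+b\|:\ h(x)=\tau b\}$$

is therefore finite. Select a subanalytic maximizer $y(\tau)$. Near $\tau=0$ this bounded curve is continuously differentiable and has finite length. Differentiating $h(y(\tau))=\tau b$ gives $Ay'=b$, so $\psi\le\|y'\|$. Thus $\psi$ is integrable at zero, and $\int_0^\infty\|A^+h\|\,dt<\infty$ along the path.

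Finally,

$$\frac{d}{dt}f(x(t))=-\|P\nabla f\|^2-\nabla f^TA^+h .$$

The path is bounded, so $\|P\nabla f\|^2$ is integrable as well. This proves (b). $\square$

The following algorithm uses the steps (2.1) and needs no knowledge of the problem constants. The matrices $B$ may be any positive semidefinite matrices from a fixed bounded set.

**Algorithm I**

*Step 1:* Start with $x^0$ and $\lambda=2$.

*Step 2:* Set $x=x^0$, $\alpha=1/\lambda$, $r=\lambda^{-2/3}$ and $PL=f+\lambda^{1/2}\|h\|$.

*Step 3:* If $x$ is not regular, go to Step 5. Otherwise choose $B$ and compute $\Delta x$ from (2.1).

*Step 4:* If $\|\Delta x\|\le r$ and
$$PL(x+\Delta x)\le PL(x)-\tfrac{\alpha}{2}\left(\|P\nabla f(x)\|^2+\|h(x)\|\right),$$
replace $x$ by $x+\Delta x$ and return to Step 3.

*Step 5:* Double $\lambda$ and return to Step 2.

We say that the algorithm *converges* if Step 5 is executed finitely often, the iterates are bounded, and every accumulation point is a Karush–Kuhn–Tucker point.

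**Theorem 3.2.** (a) *Assume that all feasible points are regular. If the path from $x^0$ exists for all $t\ge0$, then Algorithm I converges. In particular, it converges from almost every starting point if there are no barriers.*

(b) *If $x^*$ is a strict barrier, then for every $f$ and all $x^0$ near $x^*$ the values $\|h(x)\|$ at the iterates are bounded away from zero.*

*Proof.* (a) If some value of $\lambda$ is kept forever, summing the decreases in Step 4 gives $h\to0$ and $P\nabla f\to0$. Properness and regularity then give convergence. It suffices to show that every sufficiently large $\lambda$ is kept forever.

Choose $\eta>0$ so that $Z=\{\|h\|\le\eta\}$ consists of regular points. Let $\mathcal K$ be the union of $Z$ and a compact regular neighborhood of the path up to a time when $\|h\|\le\eta/2$. On $\mathcal K$, (2.2) gives $\Delta x=\alpha F+O(\alpha^2\|F\|)$.

By the convergence of Euler's method, the steps stay in $\mathcal K$ and enter $Z$ when $\lambda$ is large. They remain in $Z$ because $\|h(x+\Delta x)\|\le(1-\alpha)\|h(x)\|+C\alpha^2$. Moreover $\|\Delta x\|\le C\alpha\le r$, and

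$$PL(x+\Delta x)-PL(x)\le-\alpha\|P\nabla f\|^2-(\lambda^{1/2}-C)\alpha\|h\|+C\lambda^{1/2}\alpha^2\|F\|^2 .$$

Since $\|F\|^2\le C(\|P\nabla f\|^2+\|h\|)$ on $\mathcal K$, every step is accepted.

(b) Take $\mathcal U$ and $c$ from Theorem 2.2. We have $r^2\le c\alpha$ for all but finitely many values of $\lambda$, and for these no accepted step leaves $\mathcal U$. For the remaining values, note that

$$\|\Delta x\|\ge\alpha\|A^+h\|\ge\alpha\,w^Th/\|A^Tw\| .$$

The right side tends to infinity as $x\to x^*$. So the first step is rejected if $x^0$ is close enough to $x^*$. $\square$

## 4. Random constraints

Fix $d\ge2$. Let $g_1,\dots,g_\ell$, $\ell\geq1$, be independent centered Gaussian forms of degree $d$ on $\mathbb R^n$ with

$$\mathbb E\,g_i(x)g_i(y)=(x^Ty)^d .$$

This is the Kostlan distribution. We take $m=\ell+1$ and

$$h(x)=\big(\|x\|^2-1,\ g_1(x),\dots,g_\ell(x)\big). \tag{4.1}$$

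This map is proper. Almost surely it has regular points, and by the parametric Sard theorem all feasible points are regular.

Let $\mathcal B=\{x:\ \|x\|^2<d/(d-2)\}$, which is all of $\mathbb R^n$ when $d=2$.

**Theorem 4.1.** *Fix $d\ge2$ and $0<\varepsilon<1$. The following hold for the constraints (4.1) with probability tending to one as $n\to\infty$.*

(a) *If $p\ge(1+\varepsilon)\sqrt{n\log_3n}$, there is no barrier in $\mathcal B$. For every objective $f$, Algorithm I converges from almost every $x^0\in\mathcal B$.*

(b) *If $p\le(1-\varepsilon)\sqrt{n\log_3n}$, there is a strict barrier on the unit sphere. From a nonempty open subset of the unit ball, the path and Algorithm I stay away from feasibility for every $f$.*

The constant reflects a balance. The null space of the Jacobian changes substantially over a distance of about $n^{-1/4}$, so the sphere offers about $n^{n/4}$ essentially different null spaces. On each one, a Hessian is definite with probability about $3^{-p^2/4}$. We now make both sides of this balance rigorous.

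**Reduction to the sphere.** Let $S$ be the unit sphere. For $x\in S$ and a unit vector $w\in\mathbb R^\ell$, put

$$G(x)=d^{-1/2}\,\nabla g(x)^T\big|_{x^\perp},\qquad H_w(x)=(d(d-1))^{-1/2}\,\nabla^2(w^Tg)(x)\big|_{x^\perp}.$$

The vector $g(x)$ and the $\ell\times(n-1)$ matrix $G(x)$ are standard Gaussian. The matrix $H_w(x)$ is GOE, with off-diagonal variance one. These three objects are independent.

For two pairs $(x,w)$ and $(x',w')$, write $q=x^Tx'$ and $\rho=w^Tw'$. On $\{x,x'\}^\perp$, corresponding entries of $G(x)$ and $G(x')$ have correlation $q^{d-1}$. Those of $H_w(x)$ and $H_{w'}(x')$ have correlation $\rho q^{d-2}$, and they are independent of all values and gradients at $x$ and $x'$.

Let $(w_0,w)$ be a left null vector of $A(x)$, with $x\ne0$. Euler's identity gives $w_0=-d\,w^Tg/(2\|x\|^2)$, and hence

$$(w_0,w)^Th=w^Tg\,\Big[1-\tfrac d2\big(1-\|x\|^{-2}\big)\Big].$$

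The bracket is positive in $\mathcal B$. By homogeneity, a nonzero point of $\mathcal B$ is therefore a barrier exactly when its normalization is. The origin is not a barrier, since $A(0)=0$. A point $x\in S$ is a barrier exactly when $G(x)$ has rank $\ell-1$ and, for some unit $w$,

$$G(x)^Tw=0,\qquad w^Tg(x)>0,\qquad H_w(x)\succeq\sqrt{\tfrac d{d-1}}\;w^Tg(x)\,I\ \text{ on }\ker G(x). \tag{4.2}$$

By (2.3), a path starting in $\mathcal B$ remains in a compact subset of $\mathcal B$. In view of §§2 and 3, only the assertions about barriers in Theorem 4.1 remain to be proved.

**Results used.** Put $\omega=\log n$. From now on constants depend only on $d$ and $\varepsilon$, and all $o(\cdot)$ terms are uniform in the points considered. We use Gaussian concentration, Bernstein's inequality for Gaussian quadratic forms, and the following facts.

**(F1)** [20] For an $N\times N$ standard Gaussian matrix and $t>0$, we have $\mathbb P(\sigma_i\le ti/\sqrt N)\le(Ct)^{i^2}$. For $i\le N/2$ we also have $\mathbb P(\sigma_i\ge Ci/\sqrt N)\le Ce^{-ci^2}$.

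**(F2)** [2], [7] A GOE matrix $H$ of order $j$ is positive definite with probability $3^{-j^2/4+o(j^2)}$. The same upper bound holds for the event that the spectral distribution of $H/\sqrt j$ is within Lévy distance $o(1)$ of a measure on $[0,\infty)$. This is the large deviation principle for that distribution, whose rate function has minimum $(\log3)/4$ over such measures.

**(F3)** [15, Lemma 2.1] With probability tending to one, $g$ and its first three derivatives have norm at most $C\sqrt n$ on the unit ball.

**(F4)** (Hypercontractivity [11].) Suppose two standard Gaussian vectors are jointly Gaussian, with cross-covariance of norm at most $\varrho\le1$. If $E$ depends on the first and $E'$ on the second, then $\mathbb P(E\cap E')\le(\mathbb P(E)\mathbb P(E'))^{1/(1+\varrho)}$. Also, a polynomial of degree $j$ in Gaussian variables has $L^2$ norm at most $C^j$ times its $L^1$ norm.

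**(F5)** [13] A standard Gaussian vector $\xi$, conditioned on a convex set of probability $\pi$, has mean $\bar\xi$ with $\|\bar\xi\|^2\le2\log(1/\pi)$. It satisfies $\mathbb E\exp\langle y,\xi-\bar\xi\rangle\le\exp(\|y\|^2/2)$ for all $y$.

**Absence of barriers.** Assume the hypothesis of Theorem 4.1(a). Call an event *negligible* if its probability is at most $\exp(-M_np^2)$, where $M_n\to\infty$. Since $p^2\ge cn\log n$, a union of $n^{O(n)}$ negligible events is negligible.

For symmetric forms on spaces of dimension $p+o(p)$, write $H\approx H'$ if the spectral distributions of $H/\sqrt p$ and $H'/\sqrt p$ are at Lévy distance $o(1)$. By interlacing, this holds if $H'$ is the restriction of $H$ to a subspace of codimension $o(p)$. By the Hoffman–Wielandt inequality, it holds if $\|H-H'\|_F=o(p)$ in some pair of orthonormal bases.

Let $j=\lceil p/(\log\omega)^{1/4}\rceil=o(p)$. Consider a standard Gaussian matrix with at most $n$ rows and at least as many columns as rows. Applying (F1) to a square submatrix shows that, outside a negligible event,

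$$\sigma_i\ge \frac{i}{\omega\sqrt n}\qquad\text{for all } i\ge j. \tag{4.3}$$

**Lemma 4.2.** *Fix $(x,w)$ and $(x',w')$ with $\|x-x'\|\le\delta=n^{-1/4}\omega^{-5}$ and $\|w-w'\|\le1/\omega$. Outside a negligible event,*

$$H_w(x)|_{\ker G(x)}\approx H_{w'}(x')|_{\ker G(x')} .$$

*Proof.* Restrict both Jacobians to a subspace $T$ of codimension two in $\mathbb R^n$, orthogonal to $x$ and $x'$. Keep $\ell-2$ orthonormal row combinations orthogonal to $w$ and $w'$. Call the resulting matrices $G,G'$ and their kernels $V,V'$. These kernels have dimension $p+1$, differ from the original ones by $O(1)$ dimensions, and are independent of the two Hessians. If $\ell\le j+2$, we may instead take $V=V'=T$ and go to the last paragraph of the proof.

Given $G$, we have $G'|_V=\zeta Z$, where $\zeta^2=1-q^{2d-2}\le C\delta^2$. The matrix $Z$ is standard Gaussian and independent of $R=G'|_{V^\perp}$. The squared sines of the principal angles between $V$ and $V'$ are the eigenvalues of

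$$\zeta^2Z^T(G'G'^T)^{-1}Z .$$

Put $s=j/(\omega\sqrt n)$ and $\Omega=(RR^T+s^2I)^{-1}$, and suppose that $G'$ satisfies (4.3). Since $G'G'^T\succeq RR^T$, the matrix $(G'G'^T)^{-1}$ is at most $2\Omega$ plus a matrix of rank at most $j$. Interlacing gives $\sigma_{i+p+1}(R)\ge\sigma_i(G')$. Hence

$$\operatorname{tr}\Omega\le\omega^3n/p,\qquad\|\Omega\|\le\omega^3n/p^2 .$$

As $Z$ is independent of $\Omega$, outside a negligible event we have

$$\zeta^2\operatorname{tr}Z^T\Omega Z\le C\delta^2\big(p\operatorname{tr}\Omega+\omega p^2\|\Omega\|\big)\le Cp\,\omega^{-6}.$$

Thus at most $j+Cp\omega^{-4}=o(p)$ of the sines exceed $1/\omega$.

Discard the corresponding principal vectors, and write the two Hessians in the remaining principal bases. On and above the diagonal, their difference has independent centered Gaussian entries of variance $O(\omega^{-2})$. Outside a negligible event its Frobenius norm is at most $p/\sqrt\omega$. $\square$

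*Proof of Theorem 4.1(a).* Let $\mathcal N_1$ be an $n^{-10}$-net of pairs $(x,w)$. Let $\mathcal N_2$ be the product of a $\delta$-net for $x$ and a $(1/\omega)$-net for $w$. They can be chosen with

$$|\mathcal N_1|=n^{O(n)},\qquad|\mathcal N_2|\le n^{n/4+o(n)} .$$

With probability tending to one, (F3) holds, $G$ has full rank and satisfies (4.3) at all net points, and Lemma 4.2 holds for all admissible pairs from $\mathcal N_1\times\mathcal N_2$. Work on this event.

Suppose that $(x,w)$ satisfies (4.2). Then $H_w(x)\succeq0$ on a $p$-dimensional subspace $V$ of $\ker G(x)$. Let $(x_1,w_1)$ be the nearest point of $\mathcal N_1$.

Let $V_1\subset x_1^\perp$ be spanned by $\ker G(x_1)$ and the right singular vectors of $G(x_1)$ with singular values below $1/n$. By (4.3), $\dim V_1\le p+j$. By (F3), projection onto $V_1$ moves each unit vector of $V$ by $O(n^{-8})$. The image of $V$ meets $\ker G(x_1)$ in dimension at least $p-j$, and $H_{w_1}(x_1)\succeq-I$ on this intersection.

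By Lemma 4.2 there is then $(x_2,w_2)\in\mathcal N_2$ such that the spectral distribution of $p^{-1/2}H_{w_2}(x_2)|_{\ker G(x_2)}$ is within $o(1)$ of a measure on $[0,\infty)$. At each fixed net point this restriction is GOE of order $p$. By (F2), the probability that such a point exists is at most

$$n^{n/4+o(n)}\,3^{-p^2/4+o(p^2)}\to0 .\qquad\square$$

## 5. Existence of barriers

We now prove Theorem 4.1(b). If further independent forms are appended to $g$, a strict barrier almost surely remains one: extend $w$ by zeros, and restrict the Hessian to the smaller kernel. We may therefore assume that

$$p=\lfloor(1-\varepsilon)\sqrt{n\log_3n}\rfloor .$$

Let $V(x,w)\subset x^\perp$ be the kernel of the rows of $G(x)$ orthogonal to $w$. It has dimension $p+1$ and is independent of the form $w^Tg$. Let $E(x,w)$ be the event that

1. $\|G(x)^Tw\|\le e^{-n}$ and $1\le w^Tg(x)\le2$;
2. $H_w(x)\succeq4I$ on $V(x,w)$;
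3. if $d=2$, also $|\operatorname{tr}H_w(x)|\le1$.

The third condition removes a correlation between distant points that is present only for quadratic forms.

Let $X$ be the normalized measure of the set of pairs $(x,w)$ for which $E(x,w)$ holds. We will prove that

$$\mathbb EX^2\le(1+o(1))(\mathbb EX)^2 . \tag{5.1}$$

**Why (5.1) suffices.** It gives $X\ge\mathbb EX/2$ with probability tending to one. The rows of $G(x)$ orthogonal to $w$ are independent of $E(x,w)$, and their least singular value is at least $n^{-2}$ with probability $1-o(1)$. By Markov's inequality, with probability tending to one some pair satisfies both $E(x,w)$ and this bound.

Near such a point $x$, consider the submanifold of $S$ on which $P_{w^\perp}g$ is constant. By (F3) it has a chart of radius $n^{-C}$ whose first three derivatives are bounded by $n^C$. In this chart, $w^Tg$ has gradient $O(e^{-n})$ and Hessian at least $I/2$ at $x$. It therefore has a nondegenerate local minimizer within distance $n^Ce^{-n}$ of $x$.

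The Lagrange multipliers there give a left null vector of $G$ within $n^Ce^{-n}$ of $w$. The rank of $G$ is $\ell-1$, and the inequalities in (4.2) hold strictly. This point is a strict barrier.

**One-point estimates.** Let $\pi$ be the probability of conditions 2 and 3. Let $\pi_i$ be the probability that a GOE matrix of order $i$ is at least $4I$, with $\pi_i=1$ for $i\le0$. We claim that

$$\pi=3^{-p^2/4+o(p^2)},\qquad \pi_{p-i}\le\pi\,e^{C(i+1)p\omega}\quad(i\ge0). \tag{5.2}$$

For matrices of order at most $p+1$, translation by $tI$, $0\le t\le4$, reduces a probability of size at least $e^{-Cp^2}$ by a factor of at most $e^{Ctp^{3/2}}$. This is the Gaussian shift inequality. With $t=4$, (F2) gives the first estimate for $\pi_{p+1}$.

With $t=1/n$, a margin of $1/n$ costs at most a factor of two. A matrix with this margin remains at least $4I$ when bordered by off-diagonal entries of modulus at most $1/n$ and a diagonal entry of at least $5$. Hence $\pi_{i+1}\ge\pi_ie^{-Cp\omega}$ for $i\le p$.

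Finally, given condition 2, the trace on $V(x,w)$ is at most $Cp^{3/2}$ with probability at least one half. The remaining trace is an independent Gaussian variable with variance of order $n$. So condition 3 costs a factor of at most $C\sqrt n\,e^{Cp^3/n}\le e^{Cp\omega}$. This proves (5.2).

**The geometry of two points.** Fix two pairs with $|q|,|\rho|<1$. Denote their events by $E,E'$ and their kernels by $V,V'$. Put $T=\{x,x'\}^\perp$. Call the forms $y^Tg$ with $y\perp w,w'$ the *outer forms*.

Let $V_0\subset x^\perp$ be the common kernel of the outer gradients at $x$, and define $V_0'$ likewise. These spaces have dimension $p+2$, and $V\subset V_0$, $V'\subset V_0'$.

Let $a\in\{w,w'\}^\perp$ be the derivative of the outer forms at $x$ along a unit vector of $\operatorname{span}(x,x')$ orthogonal to $x$. Define $a'$ likewise. These vectors are independent of the Jacobians restricted to $T$.

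Keep $\ell-4$ orthonormal row combinations orthogonal to $w,w',a,a'$. Let $G,G'$ be the resulting Jacobians on $T$, and let $U,U'$ be their kernels. Then $\dim U=\dim U'=p+3$ and

$$P_TV_0\subset U,\qquad P_TV_0'\subset U'. \tag{5.3}$$

Put $K=\lceil p\omega^3\rceil$ and $\kappa=C_1K/(n(1-q^2))$, where $C_1$ is a large constant. Let $J$ be the number of principal angles between $U$ and $U'$ whose squared cosine exceeds $\kappa$. It depends only on the outer forms.

**Lemma 5.1.** *For every $i\ge1$, $\mathbb P(J\ge i)\le Ce^{-ciK}$.*

*Proof.* As in Lemma 4.2, $G'|_U=\zeta Z$, where now $\zeta^2\ge1-q^2$. The standard Gaussian matrix $Z$ is independent of the square matrix $R=G'|_{U^\perp}$. Since $U'$ is the graph of $-\zeta R^{-1}Z$, the tangents of the principal angles are the singular values of $\zeta R^{-1}Z$.

By (F1) and interlacing, $\sigma_K(R)\le\sigma_K(G')\le CK/\sqrt n$, except with probability $Ce^{-cK^2}$. Let $Z_K$ be the projection of $Z$ onto the corresponding $K$ left singular vectors of $R$. It is a standard Gaussian $K\times(p+3)$ matrix. If $C_1$ is large, $J\ge i$ then forces $\sigma_i(Z_K)\le\sqrt K/4$.

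The function $\big(\sum_k(\sqrt K/2-\sigma_k(Z_K))_+^2\big)^{1/2}$ is 1-Lipschitz and has median zero. By Gaussian concentration, it is at least $\sqrt{iK}/4$ with probability at most $e^{-iK/32}$. Since only $i\le p+3$ is possible, the lemma follows. $\square$

Put $\theta=C_2\sqrt{K/n}=n^{-1/4+o(1)}$, with $C_2$ large. Let $\mathcal G$ be the event that $J=0$ and

$$\|P_{V_0}x'\|,\quad\|P_{V_0'}x\|,\quad\|P_{V_0}P_{V_0'}\|\ \le\ \theta .$$

The space $V_0$ is uniformly distributed in $x^\perp$, and similarly for $V_0'$. Together with Lemma 5.1 and (5.3), this gives $\mathbb P(\mathcal G^c)\le Ce^{-cK}$ when $|q|\le1/2$.

**Lemma 5.2.** *Let $D(\rho,q)=(1-\rho^2)^{-1}(1-\rho^2q^2)^{-(n-2)/2}$. Then*

$$\frac{\mathbb P(E\cap E')}{\mathbb P(E)^2}\le D(\rho,q)\,e^{Cp\omega}\min\left\{\pi^{-1},\ e^{Cp^2|\rho|\kappa}\right\}. \tag{5.4}$$

*If $|\rho|,|q|\le n^{-1/5}$, then $\mathbb P(E\cap E'\cap\mathcal G^c)\le o(1)\,D(\rho,q)\,\mathbb P(E)^2$.*

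*Proof.* Consider the value and normalized tangential gradient of $w^Tg$ at $x$, and those of $w'^Tg$ at $x'$. Their cross-covariance has $n-2$ singular values equal to $|\rho q^{d-1}|$ and two that are at most $|\rho|$. Bounding the joint density by its maximum shows that condition 1 holds at both points with at most $CD(\rho,q)$ times the product of the two probabilities. These conditions are independent of the outer forms.

Now condition on all values and gradients at $x$ and $x'$. The restriction of $H_w(x)$ to $V\cap T$ is GOE of order at least $p$. With (5.2), this gives the first bound in (5.4).

By (5.3), $V\cap T$ and $V'\cap T$ contain subspaces of dimension $(p-J)_+$ between which all squared cosines are at most $\kappa$. The two Hessians restricted to these subspaces have normalized cross-covariance of norm at most $|\rho|\kappa$. By (F4) and (5.2), both are at least $4I$ with probability at most

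$$\pi^2\exp\big(C(J+1)p\omega+Cp^2|\rho|\kappa\big).$$

Since $K\gg p\omega$, averaging with Lemma 5.1 gives the second bound.

On $\mathcal G^c$, the Cauchy–Schwarz inequality supplies a further factor $e^{-cK}$. For $|\rho|,|q|\le n^{-1/5}$ this dominates, because $p^2|\rho|\kappa\le n^{3/10+o(1)}$. $\square$

For typical pairs we need an estimate without exponential loss.

**Lemma 5.3.** *If $|\rho|,|q|\le n^{-1/5}$, then*

$$\mathbb P(E\cap E'\cap\mathcal G)\le\mathbb P(E)^2\exp\big(o(1)+o(n)(\rho^2+q^2)\big).$$

*Proof.* Call a quantity *small* if it is at most $o(1)+o(n)(\rho^2+q^2)$. Condition on outer forms for which $\mathcal G$ holds. This leaves the individual probabilities of $E$ and $E'$ unchanged.

We view $g$ as a standard Gaussian vector for the Bombieri–Weyl inner product. Identifying vectors with linear forms, this inner product is given by

$$\langle a_1\cdots a_d,\ b_1\cdots b_d\rangle=\frac1{d!}\sum_{\sigma}\prod_i a_i^Tb_{\sigma(i)}, \tag{5.5}$$

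where $\sigma$ runs over all permutations.

Let $u$ be a unit vector in $\operatorname{span}(w,w')$ orthogonal to $w$. The event $E$ depends only on the projection $\xi$ of $g$ onto the sum $\mathcal X$ of

$$\mathcal X_1=w\otimes x^{d-1}\mathbb R^n,\qquad \mathcal X_2=u\otimes x^{d-1}V_0,\qquad \mathcal X_3=w\otimes x^{d-2}\operatorname{Sym}^2V_0 .$$

If $d=2$, we add to $\mathcal X$ the vector $w\otimes Q$, where $Q(y)=\|y\|^2$. Define $\xi'$ and $\mathcal X'$ similarly. The cross-covariance of $\xi$ and $\xi'$ is $\Theta=P_{\mathcal X}P_{\mathcal X'}$.

*The covariance.* Formula (5.5), the bounds defining $\mathcal G$, and $|u^Tu'|=|\rho|$ give the following bounds, up to a constant, on the squared Frobenius norms of the blocks of $\Theta$.

| | $\mathcal X_1'$ | $\mathcal X_2'$ | $\mathcal X_3'$ |
|---|---|---|---|
| $\mathcal X_1$ | $\rho^2(1+nq^2)$ | $pq^2+\theta^2$ | $\rho^2p\theta^2$ |
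| $\mathcal X_2$ | $pq^2+\theta^2$ | $\rho^2p\theta^2$ | $p\theta^4$ |
| $\mathcal X_3$ | $\rho^2p\theta^2$ | $p\theta^4$ | $\rho^2p^2\theta^4$ |

For $d=2$ the extra vector is orthogonal to $\mathcal X_2'$, and its direction adds $o(1)$. Since $p\theta^2=n^{o(1)}$, the quantity $\|\Theta\|_F^2$ is small. The same formula gives $\|\Theta\|=o(1)$.

*The conditional mean.* The component of $\xi$ in $\mathcal X_2$ determines $V$, and it remains standard Gaussian when we condition on $E$. Given this component, $E$ is convex in the remaining components. Let $\bar\xi$ be the conditional mean of those components. By (F5), $\xi^\circ=\xi-\bar\xi$ satisfies

$$\mathbb E\big[\exp\langle y,\xi^\circ\rangle\mid E\big]\le\exp(\|y\|^2/2). \tag{5.6}$$

Write $Q_V(y)=\|P_Vy\|^2$. By rotational symmetry,

$$\bar\xi=w\otimes\big(\beta_0x^d+\beta_1x^{d-2}Q_V+\beta_2Q\big),$$

where the last term is absent if $d\ge3$. Condition 1 and (F5) give $\beta_0=O(1)$ and $\beta_1^2\le Cp$. If $d=2$, condition 3 gives

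$$\beta_2=-\beta_1(p+1)/n+O(1/n). \tag{5.7}$$

By (5.5), the projections of $w\otimes x^{d-2}Q_V$ onto $\mathcal X_1'$, $\mathcal X_2'$ and $\mathcal X_3'$ have norms $O(|\rho|\theta)$, $O(\theta^2)$ and $O(|\rho|\sqrt p\,\theta^2)$, respectively. When $d=2$, the terms involving $Q$ add $O(\rho^2p^3/n)$ to $\|P_{\mathcal X'}\bar\xi\|^2$. Thus $\|\Theta^T\bar\xi\|^2$ and $\|\Theta\bar\xi'\|^2$ are small, uniformly in $V$ and $V'$.

*Comparison of densities.* The joint density of $(\xi,\xi')$, divided by the product of its marginal densities, is at most

$$\det(I-\Theta^T\Theta)^{-1/2}\exp\big\langle\xi,\ \Theta(I-\Theta^T\Theta)^{-1}\xi'\big\rangle .$$

The ratio $\mathbb P(E\cap E')/\mathbb P(E)^2$ is at most the expectation of this expression, with $\xi$ and $\xi'$ drawn independently from their conditional laws given $E$ and $E'$.

Expand the exponent using $\xi=\bar\xi+\xi^\circ$ and $\xi'=\bar\xi'+\xi'^\circ$. Apply Hölder's inequality and (5.6) to the three terms that contain $\xi^\circ$ or $\xi'^\circ$. The logarithm of the ratio is then at most

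$$\sup\langle\bar\xi,\bar\xi'\rangle+C\big(\|\Theta\|_F^2+\sup\|\Theta^T\bar\xi\|^2+\sup\|\Theta\bar\xi'\|^2\big), \tag{5.8}$$

where the suprema are over $V\subset V_0$ and $V'\subset V_0'$. Only the first term remains to be estimated.

If $d\ge3$, (5.5) gives

$$|\langle\bar\xi,\bar\xi'\rangle|\le C|\rho|\big(1+p|q|\operatorname{tr}P_VP_{V'}\big)\le C|\rho|+n^{1/2+o(1)}|\rho q| .$$

This is small, and the proof is complete in that case.

*The quadratic case.* If $d=2$, equations (5.5) and (5.7) give

$$|\langle\bar\xi,\bar\xi'\rangle|\le o(1)+Cp|\rho|\,\big|\operatorname{tr}P_UP_{U'}-p^2/n\big|. \tag{5.9}$$

Here we used that $V,V'$ differ from $U,U'$ by $O(1)$ dimensions, each of which changes the trace by $O(\theta^2)$. We claim that

$$\big|\operatorname{tr}P_UP_{U'}-p^2/n\big|\le n^{-1/50} \tag{5.10}$$

except on a set of outer forms of probability at most $\exp(-n^c)$.

Let $v$ belong to an orthonormal basis of $U$ determined by $G$. Put $z=G'v$ and $R=G'|_{v^\perp}$. Then $z\sim N(0,(1-q^2)I)$ is independent of $R$, and

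$$\|P_{U'}v\|^2=\big(1+z^T(RR^T)^{-1}z\big)^{-1}.$$

The trace of an inverse Gram matrix is the sum of the inverse squared distances from each row to the span of the others. For $G'$ these squared distances are $\chi^2_{p+4}$ variables. For $R$ they stochastically dominate $(1-q^2)\chi^2_{p+3}$. Since $RR^T\preceq G'G'^T$, both $\operatorname{tr}(RR^T)^{-1}$ and $\operatorname{tr}(G'G'^T)^{-1}$ equal $(n/p)(1+O(n^{-1/10}))$, with the required probability.

We also have $\|(G'G'^T)^{-1}\|\le n^{1/4}$ except with probability $e^{-cp}$, by the least singular value bound of [18]. The difference of the two inverses is positive semidefinite, so its norm is at most its trace. Hence $\|(RR^T)^{-1}\|=O(n^{-1/10}\,n/p)$. Bernstein's inequality now gives $\|P_{U'}v\|^2=(p/n)(1+O(n^{-1/40}))$. Summing over $v$ proves (5.10).

When (5.10) holds, the right side of (5.9) is small. Otherwise, on $\mathcal G$, it is at most $o(1)+n^{1/2+o(1)}|\rho|\le n^{o(1)}+o(n)\rho^2$. The resulting factor $\exp(n^{o(1)})$ is absorbed by the probability $\exp(-n^c)$. Averaging over the outer forms completes the proof. $\square$

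*Proof of Theorem 4.1(b).* For two independent uniform pairs, $(\rho,q)$ has density at most $Cn(1-\rho^2)^{(\ell-3)/2}(1-q^2)^{(n-3)/2}$. Let $\tilde D$ be this density multiplied by $D(\rho,q)$. Since $1-\rho^2q^2\ge\max\{1-\rho^2,1-q^2\}$, we have both

$$\tilde D\le Cn(1-q^2)^{(\ell-6)/2}\qquad\text{and}\qquad\tilde D\le Cn\big[(1-\rho^2)(1-q^2)\big]^{n/5}. \tag{5.11}$$

We divide the integral for $\mathbb EX^2/(\mathbb EX)^2$ into three regions.

*Region 1: $1-q^2\le n^{-(1-\varepsilon)/2}$.* By (5.2), (5.4) and the first bound in (5.11), the contribution is at most

$$n^{-(1-\varepsilon)n/4}\;n^{(1-\varepsilon)^2n/4}\;n^{o(n)}\to0 .$$

*Region 2: the remaining pairs with $\max\{|\rho|,|q|\}>n^{-1/5}$.* We use the second bounds in (5.4) and (5.11), together with $p^2\kappa\le n^{1/2+o(1)}/(1-q^2)$. If $q^2\le1/2$, the integrand is at most $\exp(-cn^{3/5}+n^{1/2+o(1)})$. If $q^2>1/2$, it is at most $\exp(-cn+n^{1-\varepsilon/2+o(1)})$. Both tend to zero.

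*Region 3: $|\rho|,|q|\le n^{-1/5}$.* The integral of $\tilde D$ is bounded, so by Lemma 5.2 the event $\mathcal G^c$ contributes $o(1)$. By Lemma 5.3, the event $\mathcal G$ contributes at most

$$\mathbb E\exp\big(o(1)+o(n)(\rho^2+q^2)\big)=1+o(1).$$

This proves (5.1) and the theorem. $\square$

## 6. Comparison with least squares

The Byrd–Omojokun normal step [16] reduces a model of one fixed norm of the residual. For the Euclidean norm, infeasible local minimizers disappear with fewer degrees of freedom than barriers do.

**Theorem 6.1.** *For fixed $d\ge2$ there is a constant $C_d$ with the following property. If $p\ge C_d\sqrt n$, then with probability tending to one every local minimizer of $\|g\|$ on $S$ is a zero of $g$.*

*Proof.* At a local minimizer with $g(x)\ne0$, put $w=g(x)/\|g(x)\|$. Then $(x,w)$ is a critical point of the Gaussian field $w^Tg(x)$ on the product of the two unit spheres, and $H_w(x)\succeq0$ on $\ker G(x)$. Almost surely all critical points of this field are nondegenerate. By Bézout's theorem there are at most $d^{2n+2}$ of them.

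The Kac–Rice formula [1] expresses the expected number of critical points through the conditional mean of the absolute Hessian determinant, given a vanishing gradient. To count the points with the semidefiniteness property, we insert its indicator in this mean.

The conditional probability of that property is $3^{-p^2/4+o(p^2)}$, because $H_w(x)$ is independent of $g(x)$ and $G(x)$. The determinant is a polynomial of degree at most $2n$ in Gaussian variables. By the Cauchy–Schwarz inequality and (F4), the expected number of these points is at most

$$C^n\,d^{2n+2}\,3^{-p^2/8+o(p^2)} .$$

This tends to zero if $C_d$ is large. $\square$

In the range $C_d\sqrt n\le p\le(1-\varepsilon)\sqrt{n\log_3n}$, the Euclidean residual therefore has no infeasible local minimizer on the sphere, while the relaxed steps are trapped from an open set of starting points. Theorem 2.2 explains the difference. The condition $A\Delta x=-\alpha h$ is unchanged by every invertible recombination of the constraints, so short steps satisfying it are caught by the strict local minimizers of every weighted residual.

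These results have three limitations. Theorem 4.1(a) gives no bound on the number of iterations. Its discrete form is proved for Algorithm I, which restarts, and not for the radius update of [22]. Theorem 4.1(b) does not estimate the measure of the trapped set, so a randomly chosen starting point may still succeed well below the threshold.
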